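\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The price of precision in centroid inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution on $N$ states that is known only through $\C$ linear constraints can be estimated by the centroid of the solution set. Landy proposed reaching this point through successive saddle point approximations. I ask how quickly any such scheme can converge. For rational constraints, I give a deterministic algorithm that finds $b$ binary digits of the centroid, and of the solution set's volume, in time $(2\C)^{O(\C)}b^{\C+O(1)}$ times a fixed polynomial in the input size. Assuming the strong exponential time hypothesis, no fixed fraction of the exponent of $b$ can be saved at large $\C$. This holds even when the saddle point and maximum entropy solutions are both exactly uniform. Without any hypothesis, for each fixed $\C\ge2$, a summary of one group of states that determines the centroid on the remaining states to $b$ digits needs $\Omega((b/\log b)^{\C})$ bits in the worst case.
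\end{abstract}

\maketitle

When a system has far more states than can be sampled, one may know only a few averages of its distribution. If all distributions with these averages are taken to be equally likely, their centroid is the estimate of least expected squared error. Landy \cite{Lan} approximated this point by a saddle point and outlined how corrections can be added order by order. How far can such refinement be carried? Computing the centroid exactly is \#P-hard \cite{Rad}, as is computing the volume \cite{DF}, but these results need the number of constraints $\C$ to grow with the input. For fixed $\C$ and $N$ states there are exact formulas with $N^{O(\C)}$ terms \cite{Law,LZ}. Random walks \cite{DFK,BV} take time polynomial in $N$, but exponential in the number of digits. The Gaussian approximation about the saddle point gives the volume asymptotically under regularity conditions \cite{BH}, and always to within a factor $2^{O(\C)}$ \cite{BR}, but its precision cannot be adjusted. Here, I show that $b$ digits can be had at a price of about $b^{\C}$, with no power of $N$ that depends on $\C$. Under a standard complexity hypothesis, this exponent is optimal to leading order in $\C$. To my knowledge, neither bound was known.

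The setting is that of Ref.~\cite{Lan}. A distribution $\mathbf p$ satisfies $\sum_i p_if_{ji}=1$ for $j=1,\dots,\C$. Let $a_i\in\mathbb R^{\C}$ have components $f_{ji}-1$. The solution set and its partition sum are
\begin{equation}
\mathcal S=\Big\{\mathbf p\ge0:\ \sum_ip_i=1,\ \sum_ip_ia_i=0\Big\},\qquad
\mathcal Z=\int_{\mathbf p\ge0}\delta\Big(\sum_ip_i-1\Big)\,\delta\Big(\sum_ip_ia_i\Big)\,d\mathbf p .
\end{equation}
Up to an explicit Jacobian, $\mathcal Z$ is the volume of $\mathcal S$. The centroid of $\mathcal S$ is $\mathbf p^c$. The input is the list $A=(a_1,\dots,a_N)$, whose entries are ratios of integers of at most $L$ bits. I assume throughout that the input is \emph{regular}: the $a_i$ span $\mathbb R^{\C}$, and $\mathcal S$ contains a strictly positive point. Any feasible input can be made regular by discarding redundant constraints and states forced to have probability zero.

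The saddle point estimate of Ref.~\cite{Lan} is
\begin{equation}\label{saddle}
p_i^{c,1}=\frac1{N(1+\ip{\lambda}{a_i})},\qquad \sum_i\frac{a_i}{1+\ip{\lambda}{a_i}}=0 .
\end{equation}
Call an input \emph{balanced} if $\sum_ia_i=0$. Then $\mathbf p^{c,1}$ and the maximum entropy solution are both uniform. By Landy's volume criterion, these are the weakest constraints possible.

Two hypotheses will be used \cite{IP}. The exponential time hypothesis (ETH) says that, for some $s_0>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{s_0n})$. The strong version (SETH) says that for each $\gamma>0$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{(1-\gamma)n})$. My results are as follows.

(I) \emph{Assume SETH. For all $\gamma\in(0,1)$ and $\kappa>0$, and every sufficiently large fixed $\C$, no algorithm finds the components of $\mathbf p^c$ to within $2^{-b}$ on all balanced inputs in time}
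\begin{equation}\label{lower}
O\big((NL)^{\kappa}\,b^{(1-\gamma)\C}\big).
\end{equation}
\emph{Under ETH, the same is true of the time bound $O((NLb)^{s_0\C/6})$. Both statements also hold for finding $\mathcal Z$ with relative error $2^{-b}$.}

(II) \emph{Fix $\C\ge2$, and divide the states into two groups. Suppose the vectors of the first group are replaced by a bit string that depends only on them and on $b$. Suppose this string and the vectors of the second group determine the second group's centroid components to within $2^{-b}$, whenever the whole input is balanced, $N\le b^{\C}$ and $L\le b$. Then some such string has $\Omega((b/\log b)^{\C})$ bits.}

(III) \emph{A deterministic algorithm finds $\mathcal Z$ and every $p_i^c$ with relative error $2^{-b}$, on every regular input, in}
\begin{equation}\label{upper}
(2\C)^{O(\C)}\,(NLb)^{O(1)}\,b^{\C}
\end{equation}
\emph{bit operations. The implied constants are absolute.}

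Statement (II) is unconditional. It bears on the expansion of Ref.~\cite{Lan}, which sees the other states only through sums of monomials in their vectors.

All three proofs start from the same representation. Let $X_1,X_2,\dots$ be independent exponential variables of mean one, and let $\rho_A$ be the density of $\sum_ia_iX_i$. It is log-concave, and for a regular list it is positive and continuous on $\mathbb R^{\C}$. Its Laplace transform is
\begin{equation}
R_A(z)=\prod_{a\in A}\frac1{1+\ip az},
\end{equation}
where the pairing is bilinear. Lists may have repeated members, and I write $+$ for concatenation. In the integral $\rho_A(0)=\int_{t\ge0}\delta(\sum t_ia_i)e^{-\sum t_i}dt$, substitute $t=S\mathbf p$ with $S=\sum t_i$, and integrate over $S$. Then repeat with a factor $t_i$ inserted, noting that $t_ie^{-t_i}$ is the density of a sum of two exponentials. This gives
\begin{equation}\label{rep}
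\rho_A(0)=(N-\C-1)!\,\mathcal Z,\qquad (N-\C)\,p_i^c=\frac{\rho_{A+a_i}(0)}{\rho_A(0)} .
\end{equation}

I begin with the lower bounds. The idea is to make $\rho_A(0)$ the partition function of $\C$ discrete spins, each having nearly $b$ values, with interactions that can be programmed. Fix $\C$ and an integer $k\le\C$, and let $q$ be a large even integer. Until (I) and (II) are proved, implied constants and the meaning of ``large'' may depend on $\C$ and $k$. Put
\[
I=\{q+1,q+2,\dots,2q\},\qquad I_+=\{q+1,q+3,\dots,2q-1\},\qquad h=\sum_{x\in I}\frac1x\in[\tfrac12,1].
\]
Let $A$ consist of the $\C q$ vectors $e_j/x$, with $1\le j\le\C$ and $x\in I$, together with vectors $-u$, $u\in U$. Here $U$ is a list of $O(q^k)$ vectors with nonnegative entries and
\begin{equation}\label{bal}
\sum_{u\in U}u=h\mathbf 1,\qquad \mathbf 1=(1,\dots,1).
\end{equation}
Any such $A$ is regular and balanced.

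By partial fractions, the density of $\sum_{x\in I}X_x/x$ at $y>0$ is $\sum_{x\in I}c_xe^{-xy}$, where
\[
c_x=(-1)^{x-q-1}\,q\binom{2q}{q}\binom{q-1}{x-q-1}.
\]
The vectors $e_j/x$ thus contribute a product of $\C$ such densities. To obtain $\rho_A(0)$, evaluate this product at $\sum_uuX_u$, which lies in the positive orthant, and average over the $X_u$:
\begin{equation}\label{spin}
\rho_A(0)=\sum_{x\in I^{\C}}w(x),\qquad w(x)=\prod_{j=1}^{\C}c_{x_j}\prod_{u\in U}\frac1{1+\ip ux}.
\end{equation}
We have $\sum_{x\in I}|c_x|\le16^q$, and $c_x\ge1$ on $I_+$. Using (\ref{bal}) and $1+t\le e^t$,
\begin{equation}\label{wb}
\sum_{x\in I^{\C}}|w(x)|\le16^{\C q},\qquad w(x)\ge e^{-2\C q}\quad\text{for }x\in I_+^{\C}.
\end{equation}
Repeating the computation with one vector doubled, and using (\ref{rep}), gives the centroid component of the state belonging to $u$:
\begin{equation}\label{cent}
(N-\C)\,p_u^c=\frac1{\rho_A(0)}\sum_x\frac{w(x)}{1+\ip ux}.
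\end{equation}

Although (\ref{cent}) is only a ratio, it can be made to reveal $\rho_A(0)$. Let $Q=\C(q-1)+1$. Suppose $U$ includes the \emph{markers} $n\theta\mathbf 1$, $n=1,\dots,Q$, where $q^{-3}\le\theta\le1$. The total spin $\sigma=\sum_jx_j$ takes the values $\sigma_0,\dots,\sigma_0+Q-1$, with $\sigma_0=\C(q+1)$. The least value occurs only at $x^0=(q+1)\mathbf 1$. Expand in partial fractions,
\[
g(\sigma)\equiv\frac{\prod_{l=1}^{Q-1}(\sigma_0+l-\sigma)}{\prod_{n=1}^Q(1+n\theta\sigma)}=\sum_{n=1}^Q\frac{\beta_n}{1+n\theta\sigma},\qquad
\beta_n=\frac{\prod_{l=1}^{Q-1}(\sigma_0+l+1/(n\theta))}{\prod_{n'\ne n}(1-n'/n)} .
\]
Each factor in $\beta_n$ is polynomially bounded above and below, so $|\beta_n|\le q^{O(q)}$. Since $g$ vanishes at every attainable value except $\sigma_0$, (\ref{cent}) gives
\begin{equation}\label{read}
(N-\C)\sum_{n=1}^Q\beta_n\,p^c_{n\theta\mathbf 1}=\frac{g(\sigma_0)\,w(x^0)}{\rho_A(0)} .
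\end{equation}
By (\ref{bal}), $g(\sigma_0)\ge e^{-2\C q}$. By (\ref{wb}), the right side of (\ref{read}) is therefore at least $2^{-O(q)}$, and $\rho_A(0)\le2^{O(q)}$. Suppose $b$ exceeds a suitable multiple of $q\log q$. Then the marker components to within $2^{-b}$, and the explicit product $w(x^0)$ with relative error $2^{-b}$, determine $\rho_A(0)$ to within $q^{O(q)}2^{-b}$. So does $\mathcal Z$ with relative error $2^{-b}$, by (\ref{rep}).

Next I program an interaction. Let $T$ be a nonempty set of at most $k$ spins, and let $\phi:I^T\to\{0,1\}$ be arbitrary. Set
\[
D=kq+2,\qquad \eta=q^{-k-10},\qquad \Xi=q^{3D}\eta^{-D},\qquad V_T=\{0,\dots,2D\}^T\setminus\{0\}.
\]
Members of $V_T$ are regarded as vectors in $\mathbb R^{\C}$ that vanish outside $T$. I claim that there are rationals $\xi_v$, $v\in V_T$, with
\begin{equation}\label{gadget}
\sum_v|\xi_v|\le\Xi,\qquad \sum_v\xi_vv=0,\qquad
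\Big|\sum_v\xi_v\frac{\eta\ip vx}{1+\eta\ip vx}-\phi(x)\Big|\le q^{-q}\quad(x\in I^T).
\end{equation}

To see this, pick $j\in T$, interpolate $\phi(x)/x_j^2$ on the grid $I^T$ by Lagrange's formula in each variable, and multiply by $x_j^2$. The result is a polynomial $\Pi=\sum_\alpha\Pi_\alpha x^\alpha$ of degree at most $D$ that equals $\phi$ on the grid and has no constant or linear terms. Write $\|\cdot\|_1$ for the sum of the moduli of the coefficients. Each Lagrange polynomial on $I$ has $\|\cdot\|_1\le(2q+1)^{q-1}$, so $\|\Pi\|_1\le(3q)^{kq}\le q^{2D}$.

For $\alpha\in\{0,\dots,2D\}^T$, define
\[
\mu_\alpha=(-1)^{|\alpha|-1}\frac{\alpha!}{|\alpha|!}\,\eta^{-|\alpha|}\,\Pi_\alpha .
\]
Let $\ell_v(t)=\sum_\alpha\ell_{v\alpha}t^\alpha$ be the product Lagrange basis for the grid $\{0,\dots,2D\}^T$, and put $\xi_v=\sum_\alpha\ell_{v\alpha}\mu_\alpha$. Since $\sum_vv^\alpha\ell_v(t)=t^\alpha$, we have $\sum_v\xi_vv^\alpha=\mu_\alpha$. The node $v=0$ may be dropped when $\alpha\ne0$. Taking $|\alpha|=1$ gives the second claim in (\ref{gadget}).

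In one variable, the Lagrange polynomial of node $n$ has $\|\cdot\|_1\le(2D+1)\binom{2D}n$. Hence $\sum_v\|\ell_v\|_1\le16^{kD}\le q^D$. Together with $|\mu_\alpha|\le q^{2D}\eta^{-D}$, this gives the first claim.

For the third, note that $t=\eta\ip vx$ lies in $[0,\eta q^3]$, and that $t/(1+t)$ differs from $\sum_{l=1}^{2D}(-1)^{l-1}t^l$ by at most $t^{2D}$. By the multinomial theorem and the choice of the $\mu_\alpha$, the truncated series, weighted by $\xi_v$, sum to exactly $\Pi(x)$. The remainder is at most $\Xi(\eta q^3)^{2D}=(q^9\eta)^D\le q^{-q}$. This proves (\ref{gadget}). All denominators used divide a product of $O(1)$ factorials of integers of size $O(q)$. The $\xi_v$ therefore have $O(q\log q)$ bits.

Now let $\mathcal T$ be a nonempty family of such sets $T$, invariant under permutations of the spins. For each $T\in\mathcal T$, let $\phi_T:I^T\to\{0,1\}$ vanish unless all its arguments lie in $I_+$. Call $x\in I^{\C}$ a \emph{solution} if every $\phi_T$ equals one at $x$. Let $\xi_{Tv}$ be the coefficients (\ref{gadget}) for $\phi_T$, and put $\epsilon=q^{-q}\Xi^{-2}$. For each subfamily $G\subseteq\mathcal T$, let $U_G$ consist of the markers and the vectors
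\begin{equation}\label{switch}
(1-\epsilon\xi_{Tv})\,\eta v\quad(T\in G,\ v\in V_T),\qquad\quad \eta v\quad(T\in\mathcal T\setminus G,\ v\in V_T).
\end{equation}
These have nonnegative entries. By symmetry and the second claim in (\ref{gadget}), their sum is $h'\mathbf 1$, where $h'=O(\eta q^{k+1})$ depends on neither $G$ nor the $\phi_T$. The choice $\theta=2(h-h')/(Q(Q+1))$ then enforces (\ref{bal}) and lies in $[q^{-3},1]$. We obtain $2^{|\mathcal T|}=O(1)$ balanced inputs, each with $N=O(q^k)$ and $L=O(q\log q)$. Write $\rho_G$ and $w_G$ for their values of $\rho_A(0)$ and $w$.

From (\ref{spin}), $w_G=w_\emptyset\prod_{T\in G}\chi_T$, where
\[
\chi_T(x)=\prod_{v\in V_T}\Big(1-\epsilon\,\xi_{Tv}\frac{\eta\ip vx}{1+\eta\ip vx}\Big)^{-1}.
\]
The terms of second and higher order in $\epsilon$ total at most $2\epsilon^2\Xi^2$. Thus $(\chi_T-1)/\epsilon$ is within $3q^{-q}$ of $\phi_T$. I isolate the product of all the interactions by a finite difference, in the spirit of the interpolation arguments of counting complexity \cite{Val}:
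\begin{equation}\label{decide}
\epsilon^{-|\mathcal T|}\sum_{G\subseteq\mathcal T}(-1)^{|\mathcal T\setminus G|}\rho_G
=\sum_xw_\emptyset(x)\prod_{T\in\mathcal T}\frac{\chi_T(x)-1}{\epsilon}
=\sum_{\text{solutions }x}w_\emptyset(x)+O\big(q^{-q}16^{\C q}\big).
\end{equation}
Every solution lies in $I_+^{\C}$. By (\ref{wb}), the last sum is zero if there is no solution and at least $e^{-2\C q}$ otherwise. For large $q$, the error term is far smaller than this gap.

Since $\epsilon=q^{-O(q)}$, it follows from (\ref{read}) and (\ref{decide}) that the existence of a solution is decided by $O(1)$ evaluations of $\mathbf p^c$, or of $\mathcal Z$, on balanced inputs with
\begin{equation}\label{size}
N=O(q^k),\qquad L=O(q\log q),\qquad b=O(q\log q).
\end{equation}
The remaining work consists of the explicit sums and products above. Given tables of the $\phi_T$, it takes time $O(q^{ck})$, with $c$ an absolute constant.

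To prove (I), I group Boolean variables, as in Ref.~\cite{PW}. Given a $k$-SAT formula on $n$ variables, add dummy variables and form $\C$ groups of size $\lceil n/\C\rceil$. Put $q=2^{\lceil n/\C\rceil+1}$, and identify $I_+$ with the assignments to one group. Let $\mathcal T$ contain all sets of $k$ spins. Let $\phi_T=1$ when all arguments lie in $I_+$ and satisfy every clause contained in the groups of $T$. Each clause is contained in some $T$, so solutions are exactly satisfying assignments. The tables of the $\phi_T$ take time $q^kn^{O(1)}$ to build, and $q^{\C}=O(2^n)$.

An algorithm with running time (\ref{lower}) would now decide the formula in time
\[
\big(q^{ck}+q^{(k+1)\kappa+(1-\gamma)\C}\big)\,n^{O(1)} .
\]
Choose the $k$ that SETH provides for $\gamma/2$. For all sufficiently large $\C$, both exponents of $q$ are strictly less than $(1-\gamma/2)\C$, which is a contradiction. For the ETH statement take $k=3$. Then $NLb\le q^5n^{O(1)}$, and 3-SAT would be decided in time $(q^{3c}+q^{5s_0\C/6})n^{O(1)}$. This is $O(2^{s_0n})$ for large $\C$, and (I) follows.

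To prove (II), take $k=\C$, and let $\mathcal T$ consist of the set $T_0$ of all spins and the $\C$ singletons. Given a large $b$, choose an even $q$ of order $b/\log b$, small enough that the values of $L$ and $b$ in (\ref{size}) do not exceed the given $b$. Then $N\le b^{\C}$. Let $\phi_{T_0}$ be any of the $2^{(q/2)^{\C}}$ Boolean functions supported on $I_+^{\C}$. For $x^*\in I_+^{\C}$, let the function on singleton $j$ be the indicator of $x_j=x_j^*$. A solution exists exactly when $\phi_{T_0}(x^*)=1$.

Take as the first group of states the vectors $-(1-\epsilon\xi_{T_0v})\eta v$. They do not depend on $x^*$. All other vectors, including the markers, do not depend on $\phi_{T_0}$. Append to the first group's string the number $\chi_{T_0}(x^0)\in[\frac12,2]$, written to $b+O(1)$ bits. From the extended string, (\ref{read}) yields $\rho_G$ to the required accuracy for every $x^*$ and every $G$ containing $T_0$. The other $\rho_G$ do not depend on $\phi_{T_0}$ at all. By (\ref{decide}), the extended string determines $\phi_{T_0}$. Some string therefore has at least $(q/2)^{\C}-O(b)$ bits, which proves (II).

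I now turn to the algorithm. The plan is to replace $R_A$ by a rational function with a number of linear factors proportional to $b$, and then to invert that function exactly. Implied constants are absolute from here on, and ``poly'' denotes a fixed polynomial in $N$, $L$ and $b$. By (\ref{rep}), it is enough to find $\rho_A(0)$ with relative error $2^{-b-2}$ for an arbitrary regular list, and to do this $N+1$ times.

The first step is to move to the saddle point. Suppose every $d_i=1+\ip\lambda{a_i}$ is positive. On the set $\sum t_ia_i=0$ we have $\sum t_i=\sum d_it_i$. Replacing each $a_i$ by $a_i/d_i$ therefore multiplies $\rho_A(0)$ by $\prod_id_i$. After this replacement, let $\mu=\sum a_i$ and $\Sigma=\sum a_ia_i^{\mathsf T}$ be the mean and covariance of $\rho_A$. Then $(\mu^{\mathsf T}\Sigma^{-1}\mu)^{1/2}$ is the Newton decrement at $\lambda$ of the logarithmic barrier of the polytope $\{\lambda:\ \text{all } d_i\ge0\}$. This polytope is bounded by regularity, and its analytic center solves (\ref{saddle}). Interior point methods find a rational $\lambda$ with decrement at most $1/100$ in polynomial time \cite{NN}.

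A rational linear map, obtained by rounding the $LDL^{\mathsf T}$ factorization of $\Sigma$, then brings all eigenvalues of $\Sigma$ into $[\frac14,1]$. It changes the density by a known determinant.

A log-concave density on $\mathbb R^{\C}$ with mean zero and identity covariance is at least $2^{-O(\C)}$ on the ball of radius $1/9$, and at most $(2\C)^{O(\C)}$ everywhere (Ref.~\cite{LV}, Theorem 5.14). Hence $\rho_A$ obeys an upper bound of the same form everywhere, and a lower bound of the same form for $|y|\le1/25$. The concave function $\log\rho_A$ is then Lipschitz for $|y|\le1/50$, with constant $O(\C\log2\C)$. It follows that, for some $\Gamma=(2\C)^{O(\C)}$,
\begin{equation}\label{lip}
\rho_A(0)\ge1/\Gamma,\qquad |\rho_A(y)-\rho_A(0)|\le\Gamma|y|\quad\text{for all }y .
\end{equation}

The second step is to smooth. With $b'=b+O(\C\log2\C)$ to be fixed below, put
\[
\delta=2^{-b'},\qquad r=(\C+1)b',\qquad M=2^{22}r .
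\]
Let $A'$ be $A$ together with $M$ copies of each of the \emph{filler} vectors $\pm(\delta/M)e_j$. Let $E$ be the list of the $2\C$ vectors $\pm\delta e_j$. The added noise has mean square at most $4\C\delta^2$, so (\ref{lip}) gives
\begin{equation}\label{smooth}
|\rho_{A'+E}(0)-\rho_A(0)|\le2\Gamma\sqrt{\C}\,\delta,\qquad
\rho_{A'+E}(0)=\int_{\mathbb R^{\C}}R_{A'}(is)R_E(is)\frac{ds}{(2\pi)^{\C}} .
\end{equation}
Since $R_E(is)=\prod_j(1+\delta^2s_j^2)^{-1}$ has integral $(\pi/\delta)^{\C}$, it now suffices to approximate $R_{A'}(is)$ uniformly in $s$.

The third step is to set aside the few states that matter individually, using the reweighting idea of Ref.~\cite{Coh}. Give each $a\in A'$ a weight $\pi_a$, initially one. Let $\Sigma_\pi=\sum\pi_aaa^{\mathsf T}$, and call $\pi_aa^{\mathsf T}\Sigma_\pi^{-1}a$ the leverage of $a$. While some leverage exceeds $1/M$, halve the corresponding weight.

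The fillers are never halved, because their leverages are at most $1/(2M)$. They keep $\det\Sigma_\pi$ at least $(2\delta^2/M)^{\C}$. This determinant starts at no more than $2^{\C}$, and each halving multiplies it by at most $1-1/(2M)$. The process therefore stops after polynomially many steps.

Call a vector \emph{heavy} if it has been halved, and \emph{light} otherwise. Just after a halving, the vector's leverage exceeds $1/(2M)$, and lowering other weights cannot reduce it. The leverages sum to $\C$. The list $H$ of heavy vectors thus has at most $2\C M$ members.

Let $\nu=\sum a$ and $\Lambda=\sum aa^{\mathsf T}$, both summed over the light vectors. By rounding the $LDL^{\mathsf T}$ factorization of $\Lambda$, choose a rational basis $g_1,\dots,g_{\C}$ with
\[
(1-2^{-8})\Lambda\preceq2M\sum_jg_jg_j^{\mathsf T}\preceq\Lambda .
\]
Let $W$ consist of $M$ copies of each of $\pm g_j$, and assign its members weight one. Define
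\begin{equation}
F(z)=e^{\ip\nu z}\,\frac{R_{\rm light}(z)}{R_W(z)},\qquad\text{so that}\qquad R_{A'}(z)=e^{-\ip\nu z}F(z)R_{H+W}(z).
\end{equation}
Let $P$ be the Taylor polynomial of $F$ at zero, retaining degrees below $r$. A related use of truncated moment expansions, for sums of independent discrete vectors, appears in Ref.~\cite{DKS}. I claim that for all real $s$,
\begin{equation}\label{compress}
\big|R_{A'}(is)-e^{-i\ip\nu s}P(is)R_{H+W}(is)\big|\le3\cdot2^{-r}.
\end{equation}

To prove this, use the norm $\|z\|^2=\bar z^{\mathsf T}\Sigma_\pi z$. Every member of $A'$ or $W$ satisfies $\pi_a|\ip az|^2\le\|z\|^2/M$. For either of the lists $A'$ and $H+W$, the numbers $y_a=\pi_a\ip as^2$ lie in $[0,\|s\|^2/M]$ and have sum at least $\|s\|^2/2$. Also, $|1+i\ip as|^2\ge1+y_a$. Concavity of $\log(1+y)$ then gives
\begin{equation}\label{decay}
|R_{A'}(is)|,\ |R_{H+W}(is)|\le\Big(1+\frac{\|s\|^2}M\Big)^{-M/4}\le\Big(1+\frac{\|s\|^2}{4r}\Big)^{-r}\le\Big(\frac{\sqrt r}{\|s\|}\Big)^r .
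\end{equation}
The second inequality holds because $(1+x/n)^n$ increases with $n$, and the third because $1+x\ge2\sqrt x$.

Next let $z$ be complex, with $\|z\|\le8\sqrt r$. Then $|\ip az|\le2^{-8}$ for all light $a$ and all $a\in W$. Over either list, $\sum|\ip az|^2\le\|z\|^2$. For $|t|\le\frac12$, the function $t-\log(1+t)$ differs from $t^2/2$ by at most $\frac23|t|^3$. In $\log F$ the linear terms cancel, and the quadratic terms nearly cancel by the choice of $W$. Thus
\[
|\log F(z)|\le\big(2^{-9}+\tfrac43\,2^{-8}\big)\|z\|^2\le r/2 .
\]
Put $\tau=\|s\|/(8\sqrt r)$. By Cauchy's estimate, the homogeneous part of $F$ of degree $l$ has modulus at most $e^{r/2}\tau^l$ at $is$. The bound (\ref{decay}) reads $(8\tau)^{-r}$.

If $\tau\le\frac12$, then $|F-P|\le2e^{r/2}\tau^r$, and the left side of (\ref{compress}) is at most $2e^{r/2}8^{-r}$. If $\tau>\frac12$, then $|P|\le2e^{r/2}(2\tau)^r$. Bounding the two terms of (\ref{compress}) separately then gives $(1+2e^{r/2})4^{-r}$. As $e^{1/2}<2$, both cases prove the claim.

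Set $K=H+W+E$, so that $2\C M\le|K|\le6\C M$. By (\ref{smooth}), (\ref{compress}) and the choice of $r$, the density $\rho_{A'+E}(0)$ is within $3\delta$ of $J(-\nu)$, where
\begin{equation}\label{J}
J(y)=\int_{\mathbb R^{\C}}e^{i\ip ys}P(is)R_K(is)\frac{ds}{(2\pi)^{\C}} .
\end{equation}

The last step is to evaluate this integral. Suppose first that $K$ and $y$ are in general position, in the following sense. Any $\C$ members of $K+y$ are linearly independent, and any $\C+1$ members of $K$ are affinely independent. For each sublist $B\subset K$ of length $\C$, let $z_B$ solve $1+\ip a{z_B}=0$ for all $a\in B$. Then
\begin{equation}\label{CY}
P(z)=\sum_BP(z_B)\prod_{a\in K\setminus B}\frac{1+\ip az}{1+\ip a{z_B}} .
\end{equation}
This is Chung--Yao interpolation \cite{CY}. It holds because the $\binom{|K|}{\C}$ products are dual to evaluation at the points $z_B$. Their number is the dimension of the space of polynomials of degree at most $|K|-\C$, so they form a basis of this space, which contains $P$.

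Multiplying (\ref{CY}) by $R_K$ expresses $PR_K$ as a combination of the $R_B$. Each $R_B$ is the transform of the density $e^{\ip{z_B}y}/|\det B|$ on the cone generated by $B$. Therefore
\begin{equation}\label{sum}
J(y)=\sum_{B:\ y\in{\rm cone}\,B}\frac{P(z_B)\,e^{\ip{z_B}y}}{|\det B|\,\prod_{a\in K\setminus B}(1+\ip a{z_B})} .
\end{equation}
This holds almost everywhere, and hence at $y$, where both sides are continuous.

The polynomial $P$ is never expanded. Its value at $z_B$ is the sum of the first $r$ coefficients of the one-variable series $t\mapsto F(tz_B)$, a product of polynomially many elementary series. The exponential in (\ref{sum}) lies in $(0,1]$, and the other factors are rationals with polynomially many bits. Each term can thus be found to polynomially many binary places in polynomial time.

General position is arranged by the perturbation of Ref.~\cite{EC}. Keep $P$ fixed, and add $\omega(n,n^2,\dots,n^{\C})$ to the $n$th member of $K+y$. Each determinant that must not vanish becomes a polynomial in $\omega$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have polynomially many bits, so it has no root with $0<\omega\le2^{-\rm poly}$.

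This perturbation barely changes (\ref{J}). Up to signs, $K$ contains $2M$ copies of the basis $g_1,\dots,g_{\C}$. For $\omega\le2^{-\rm poly}$, each perturbed copy has least singular value at least $2^{-\rm poly}$, so $|R_K(is)|\le2^{\rm poly}(1+|s|)^{-2M}$. Also $|P(is)|\le2^{\rm poly}(1+|s|)^r$, and the logarithmic derivative of $e^{i\ip ys}R_K(is)$ with respect to $\omega$ has modulus at most $2^{\rm poly}|s|$. Since $2M>r+\C+1$, we get $|dJ/d\omega|\le2^{\rm poly}$. A choice of $\omega$ with polynomially many bits therefore changes $J$ by at most $\delta$.

Evaluating (\ref{sum}) to within a further $\delta$ yields $\rho_A(0)$ with absolute error at most $(2\Gamma\sqrt{\C}+5)\delta$. By (\ref{lip}), a suitable $b'=b+O(\C\log2\C)$ makes the relative error at most $2^{-b-2}$. The number of terms is at most
\[
\binom{|K|}{\C}\le(6eM)^{\C}\le(2\C)^{O(\C)}\,b^{\C},
\]
and this proves (III).

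To summarize, the saddle point of Ref.~\cite{Lan} can be refined to any precision, for arbitrary regular constraints, without paying the factor $N^{\C}$ of the exact formulas. For example, (\ref{upper}) gives the centroid and the volume with relative error $1/N$ in deterministic polynomial time whenever $\C=O(\log N/\log\log N)$. For fixed $\C$, with time $t$ measured in units of a fixed polynomial in the input size, the error falls as $\exp(-t^{1/(\C+O(1))})$ for large $t$. Under SETH, no scheme attains $\exp(-t^{(1+\gamma)/\C})$ for a fixed $\gamma>0$ and large $\C$, even for balanced constraints.

These statements have limits. The time lower bound is conditional, concerns large fixed $\C$, and leaves a gap of $o(\C)$ in the exponent. Both lower bounds use precisions $b$ that grow as a power of $N$, so they restrict the rate of convergence rather than the value of the first few approximations. I have not tried to make the constants in the algorithm practical, and the exact exponent of $b$ for small $\C$ remains open.

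\end{document}
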